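\documentclass[11pt]{amsart}

\usepackage{amsmath, amssymb, amsthm, tikz}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\GD}{\ruleset{Graph\-Distance}\ensuremath{(D,S)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{openProblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Keeping Your Distance with Pendant Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a distance game, two players put blue and red pieces on a graph. Pieces of different colours must avoid the distances in a set $D$, and pieces of one colour must avoid those in a set $S$. Burke, Heubach, Huggan, and Huntemann proved that finding the winner from a partially coloured graph is \PSPACE-hard when one set is $\{1,\ldots,r\}$ and contains the other. We give a simpler proof, in which pendant paths and a greedy colouring replace their gadget. It works for all fixed finite sets $D$ and $S$ that are not both empty, and it gives hardness on planar graphs when the largest forbidden distance lies in only one of the sets.
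\end{abstract}

\maketitle

\section{Introduction}

We first recall the games and what is known about their complexity. We then describe the earlier reduction and the step in it that we simplify.

\subsection{Distance Games}

The following games are due to Huntemann and Nowakowski \cite{HN}. Our notation is that of Burke, Heubach, Huggan, and Huntemann \cite{BHHH}.

\begin{definition}
Fix finite sets $D$ and $S$ of positive integers. Two pieces on a graph \emph{conflict} if their colours differ and their distance is in $D$, or if their colours agree and their distance is in $S$. A \emph{position} of \GD{} is a finite graph in which each vertex is empty or holds one blue or red piece, with no two pieces in conflict. Blue and Red take turns putting a piece of their own colour on an empty vertex without creating a conflict. A player who cannot move loses.
\end{definition}

A vertex holding a piece is \emph{coloured}. An empty vertex is \emph{playable} if at least one player could legally colour it. Pieces are never moved or removed, so an unplayable vertex stays unplayable.

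\begin{definition}
The games with $(D,S)$ equal to $(\{1\},\varnothing)$, $(\varnothing,\{1\})$, and $(\{1\},\{1\})$ are \ruleset{Snort}, \ruleset{Col}, and \ruleset{Node-Kayles}, respectively.
\end{definition}

If $D=S=\varnothing$, the parity of the number of empty vertices decides the game. From now on we exclude this case and write
\[
r=\max(D\cup S).
\]

\subsection{Computational Complexity of Games}

The decision problem of a game takes a position, possibly partially coloured, and asks whether Blue wins moving first. For a distance game it lies in \PSPACE, because play on $n$ vertices lasts at most $n$ moves and the game tree can be searched depth first. Our proof of the results of \cite{BHHH} starts from the same known facts as theirs:

\begin{itemize}
\item \ruleset{Node-Kayles} and \ruleset{Snort} are \PSPACE-hard \cite{Schaefer}, and so is \ruleset{Col} \cite{FGMST}.
\item \ruleset{Snort} and \ruleset{Col} are \PSPACE-hard on partially coloured planar graphs \cite{BH}.
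\end{itemize}

The main theorem of \cite{BHHH} says that \GD{} is \PSPACE-hard if one of the two sets is $\{1,\ldots,r\}$ and the other is a subset of it. If that subset omits $r$, hardness is also shown on planar graphs. Open Problem~1 of that paper asks about other pairs of sets. Theorem~\ref{thm:main} below proves their theorem and answers this question for all fixed finite sets.

\subsection{Reduction Strategy}

Our reductions are \emph{play-for-play} in the sense of \cite{BHHH}: the old and new positions have the same game tree, and hence the same winner. We also take the overall plan from that paper. One starts with \ruleset{Snort}, \ruleset{Col}, or \ruleset{Node-Kayles}, stretches each edge to length $r$, and disables each inserted vertex with a blue and a red piece at distance $r$ from it. Beaulieu, Burke, and Duch\^ene \cite{BBD} had earlier used precoloured edge gadgets to reduce \ruleset{Node-Kayles} to a distance-two colouring game.

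The difficulty is that the paths leading to these two pieces contain new empty vertices. The gadget of \cite{BHHH} is arranged so that the same two pieces disable all of those vertices too, without conflicting with each other. Its shape depends on the parity of $r$, and its verification uses the fact that one set contains every distance up to $r$.

Our observation is that no such arrangement is needed. If we disable a vertex by means of two plain pendant paths, the new vertices are \emph{farther from the original vertices} than the one just disabled. So we repeat the step. After $r$ rounds, every unwanted move is too far away to affect the original vertices, and we make these moves ourselves before the game starts. This requires no parity cases and no information about the distances below $r$.

\subsection{Outline}

Section~\ref{sec:example} shows the construction in a small case, purely as an illustration. The proof consists of the lemma in Section~\ref{sec:lemma} and its application in Section~\ref{sec:main}. Section~\ref{sec:planar} treats planar graphs, and Section~\ref{sec:end} lists what is left open.

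\section{$D=\{1,2\}$ and $S=\varnothing$}\label{sec:example}

Replace an edge $xy$ of a \ruleset{Snort} position by a path $x,v,y$, as in Figure~\ref{fig:example}. To disable $v$, attach two paths of length two to it, one ending in a blue piece and one in a red piece. Disable their middle vertices $a$ and $b$ in the same way. This leaves $p,q,p',q'$. They are at distance three from $x$ and $y$, so pieces on them are harmless. We colour $p$ blue and $p'$ red, and then none of the added vertices is playable.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\node (x) at (-1.5,0) {$x$};
\node (v) at (0,0) {$v$};
\node (y) at (1.5,0) {$y$};
\node (a) at (-2.2,1.1) {$a$};
\node (b) at (2.2,1.1) {$b$};
\node[fill=blue!20] (B1) at (-3.4,2.1) {B};
\node (p) at (-2.2,2.1) {$p$};
\node (q) at (-1,2.1) {$q$};
\node (qq) at (1,2.1) {$q'$};
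\node (pp) at (2.2,2.1) {$p'$};
\node[fill=red!20] (R1) at (3.4,2.1) {R};
\node[fill=blue!20] (B2) at (-2.2,3.1) {B};
\node[fill=red!20] (R2) at (-1,3.1) {R};
\node[fill=blue!20] (B3) at (1,3.1) {B};
\node[fill=red!20] (R3) at (2.2,3.1) {R};
\draw (x)--(v)--(y) (v)--(a)--(B1) (v)--(b)--(R1)
      (a)--(p)--(B2) (a)--(q)--(R2) (b)--(qq)--(B3) (b)--(pp)--(R3);
\end{tikzpicture}
\caption{A stretched edge after two rounds of pendant paths.}
\label{fig:example}
\end{figure}

\section{Making vertices unplayable}\label{sec:lemma}

To attach a \emph{pendant path} at a vertex $w$ is to add a path that starts at $w$ and otherwise consists of new vertices. This changes no distance between existing vertices, and it preserves planarity.

\begin{lemma}\label{lem:main}
Consider a position of \GD{} and a set $V$ of vertices that includes all the coloured ones. By attaching pendant paths and colouring vertices outside $V$, we can obtain in polynomial time a position in which
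\begin{enumerate}
\item[(a)] no vertex outside $V$ is playable, and
\item[(b)] every piece outside $V$ is at distance more than $r$ from all of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{level} of a vertex is its distance from $V$. We take two steps.
\begin{enumerate}
\item For $i=1,\ldots,r$ in turn, attach two pendant paths of length $r$ at every vertex $w$ of level $i$ in the current graph. Colour the far end of one blue and the far end of the other red.
\item While some vertex outside $V$ is playable, give it a legal colour.
\end{enumerate}

A piece placed in round $i$ of Step~1 has level $i+r>r$. In particular, the vertices $w$ are all empty. Each new piece is at distance more than $r$ from every vertex off its own path, so it creates no conflict.

Round $i$ creates only vertices of level greater than $i$. Hence, at the end of Step~1, every vertex of level $1,\ldots,r$ has received its two paths. It has a piece of each colour at distance exactly $r$, and since $r\in D\cup S$, it is unplayable. Step~2 therefore also colours only vertices of level greater than $r$, which gives (b). It stops because the graph is finite, and then (a) holds.

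Each round multiplies the number of vertices by at most $2r+1$. Since $r$ is fixed, the graph grows by a constant factor and both steps take polynomial time.
\end{proof}

\section{Arbitrary finite sets $D$ and $S$}\label{sec:main}

\begin{theorem}\label{thm:main}
For all fixed finite sets $D$ and $S$ of positive integers, not both empty, \GD{} is \PSPACE-complete.
\end{theorem}

\begin{proof}
Only hardness remains to be shown. Let $T$ be \ruleset{Snort} if $r$ lies only in $D$, \ruleset{Col} if $r$ lies only in $S$, and \ruleset{Node-Kayles} if $r$ lies in both. Given a position of $T$ on $G=(V,E)$, keep its pieces and replace each edge by a path of length $r$.

Two distinct vertices of $V$ are now at distance $r$ if they were adjacent, and at distance at least $2r>r$ otherwise. So two pieces on $V$ conflict in \GD{} on the new graph exactly when they conflict in $T$ on $G$. In particular, we have a position of \GD.

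Apply Lemma~\ref{lem:main} to this position and the set $V$. By (a), all play takes place on $V$. By (b), the added pieces forbid no move there. Distances between vertices of $V$ are unchanged, so the game tree is that of the given position of $T$. As $T$ is \PSPACE-hard, so is \GD.
\end{proof}

Hardness for a fixed pair of sets also gives hardness when the sets are part of the input.

\begin{remark}
Our reduction has linear size, but the constant is exponential in $r$, whereas the reduction of \cite{BHHH} adds $O(r^2)$ vertices per edge. This does not affect the theorem. If polynomial dependence on $r$ is wanted for the sets of \cite{BHHH}, where $D$ or $S$ is $\{1,\ldots,r\}$, the following variant of their gadget provides it, again without parity cases.

Take the planar triangular grid whose vertices are the triples $(x_1,x_2,x_3)$ of non-negative integers with sum $r-1$, and whose edges move one unit between two coordinates. The distance to the $j$th corner is $r-1-x_j$. Identify one corner of a new copy of this grid with each inner vertex of a stretched edge, and attach a blue leaf and a red leaf to the other two corners. Both leaves are within distance $r$ of the whole grid, which is therefore unplayable. They are at distance more than $r$ from each other and from the rest of the graph, so they create no conflict, and (a) and (b) hold.
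\end{remark}

\section{Distance Games on Planar Graphs}\label{sec:planar}

Stretching edges and attaching pendant paths preserve planarity. When $r$ lies in only one of the sets, the proof of Theorem~\ref{thm:main} starts from \ruleset{Snort} or \ruleset{Col}, both of which are hard on planar graphs \cite{BH}. This gives the following statement, which contains the planar result of \cite{BHHH}.

\begin{corollary}\label{cor:planar}
Let $D$ and $S$ be fixed finite sets, not both empty. If $\max(D\cup S)$ lies in exactly one of them, then \GD{} is \PSPACE-complete on planar graphs.
\end{corollary}

Open Problem~2 of \cite{BHHH} asks about further planar cases, and Lemma~\ref{lem:main} applies to these as well. In \ruleset{Partizan Arc Kayles}, each edge of a graph belongs to Blue or to Red. A move selects one of the player's edges that shares no endpoint with an edge already selected, and a player with no move loses.

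\begin{proposition}\label{prop:arc}
Let $D\ne S$ be fixed finite sets that both contain $r=\max(D\cup S)$. There is a polynomial-time play-for-play reduction from \ruleset{Partizan Arc Kayles} on planar graphs of maximum degree three to planar \GD.
\end{proposition}

\begin{proof}
Let $L$ be the line graph of the given graph. It is planar: put a point on each edge, and join the at most three points around each vertex by curves running alongside the edges. On $L$, the players select vertices that they own, and no two selected vertices may be adjacent.

Replace each edge of $L$ by a path of length $r$. Since $r\in D\cap S$, two pieces on vertices of $L$ now conflict exactly when those vertices are adjacent in $L$.

Choose $d$ lying in exactly one of $D$ and $S$. A piece at distance $d$ from a vertex bars exactly one player from it, and the colour of the piece determines which. At each vertex $u$ of $L$, attach a pendant path of length $d$ ending in a piece that bars the player who does not own $u$. This piece is at distance more than $r$ from the other vertices of $L$ and from the other such pieces.

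Apply Lemma~\ref{lem:main}, with $V$ consisting of the vertices of $L$ and the coloured ends of these paths. The resulting graph is planar, and at every stage its legal moves are exactly the legal selections in $L$.
\end{proof}

In a recent preprint, Tennenhouse and Yoshiwatari \cite[Theorem~1]{TY} show that \ruleset{Partizan Arc Kayles} is \PSPACE-complete on planar graphs of maximum degree three. Given their theorem, Corollary~\ref{cor:planar} and Proposition~\ref{prop:arc} show that planar \GD{} is \PSPACE-complete for all fixed finite sets $D\neq S$. Nothing else in this paper depends on that preprint.

\section{Conclusion and Future Work}\label{sec:end}

For finite distance sets, the largest forbidden distance alone accounts for hardness on general graphs. On planar graphs, the arguments above leave out the impartial games.

\begin{openProblem}
For which finite non-empty sets $D=S$ is planar \GD{} \PSPACE-hard?
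\end{openProblem}

By the proof of Theorem~\ref{thm:main}, hardness of planar \ruleset{Node-Kayles} would settle all of these cases, as was noted in \cite{BHHH} for sets of consecutive distances. Finally, our positions contain pieces from the outset, as do those of \cite{BHHH}.

\begin{openProblem}
For which finite sets $D$ and $S$ is \GD{} \PSPACE-hard on uncoloured graphs?
\end{openProblem}

\end{document}
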